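# An Exact Criterion for Locating Finitely Many Sparse Changes in Long High-Dimensional Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take $N$ independent Gaussian autoregressions of length $T$, with known coefficients and a bounded number of mean changes. We determine which changes can be detected and located. Each set of segments carries a Kullback–Leibler information and has a location cost. The segments that can be found are those that maximize the difference, up to an error $o(\log T)$. The criterion applies separately to each configuration of jump sizes, affected series and spacings. It requires that $\log T$ lie between a power of $\log N$ and $N$, that the standardized segment means satisfy a size and covering condition and, for the converse, that no change be very near either end. One penalized likelihood algorithm attains the criterion. An oracle that knows the configuration, up to a relabelling of the series and a slight perturbation of the dates, does no better. As an application, equal sparse changes that recur $q$ times in the same series are recovered exactly at $1/q$ of the usual detection boundary.

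## 1 Introduction

We observe $N$ time series at $T$ time points. The mean vector changes a few times, each change may affect only a small number of the series, and the aim is to find the changes.

The usual approach scores one window at a time, as in Sparsified Binary Segmentation [3], the double CUSUM [4] and INSPECT [5]. Sharp constants for this approach go back to the sparse mixture boundary of Ingster [6] and Donoho and Jin [7]. Chan and Walther [8] extended that boundary to $\log T\sim N^\zeta$. Hu, Huang, Chen and Chan [2] showed that sparsity likelihood scores attain it when testing for a change-point, and Huang [1] extended their upper bound to a known temporal covariance.

For several changes, Pilliat, Carpentier and Verzelen [10] found, up to a constant factor, the energy that a change needs in the worst case. For a single change, minimax testing rates are in [9], sharp testing boundaries in [11] and sharp dating bounds in [12].

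These results concern classes described by a sparsity level and a signal size, and they judge each change by its own window. They do not say what can be found in a given configuration. The second simulation of [1] shows what is missing. It places three changes in random walks, and the three sets of affected series are identical, half overlapping or disjoint. Each algorithm tried there performs about equally in the three cases. We show that, asymptotically, the three cases have different detection boundaries.

In this work we give a criterion for each configuration separately. We assume Gaussian AR($p$) noise with known coefficients, a bounded number of change-points, and conditions (7) and (8) below. To a set $A$ of segments we attach an information $\mathcal I(A)$ and a location cost $c(A)$. Apart from near ties, *the segments that can be found are those of the set maximizing $\mathcal I(A)-c(A)$.* For changes away from the two ends, this set decides whether any change can be detected. It also gives the best possible error for every change-point, up to a factor $T^{o(1)}$. No sparsity level, common jump size or minimum spacing is assumed. Changes help one another when they share series, because $\mathcal I$ is supermodular, and when they are close in time, because $c$ is submodular up to a constant.

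Several ideas come from elsewhere. Likelihood ratios maximized over normal mixtures are studied in [14], our net of mixtures uses moment matching as in [15], and an empirical Bayes method for simultaneous changes appears in [24]. The upper bound follows the coding argument of [16]. The lower bound uses the planting argument of [20] and a permanent bound adapted from Han and Niles-Weed [17]. Maximizers of set functions also describe the decodable users of a multiple-access channel [18] and the recoverable part of a planted subgraph [19]. Changes with identical supports are related to submatrix detection [13].

Section 2 introduces the model and the algorithm. Section 3 states the main results and Section 4 applies them to two designs. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Autoregressive model and joint change-point detection

Let $X_t^n$ be observation $t$ of series $n$. We assume that

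$$X_t^n=b^n+\mu_t^n+\sum_{k=1}^p\varphi_kX_{t-k}^n+\varepsilon_t^n,\qquad 1\le t\le T,\ 1\le n\le N.\tag{1}$$

The $\varepsilon_t^n$ are independent standard normal, the initial values are fixed, the $\varphi_k$ are known and the $b^n$ are unknown. Stationarity is not required. The matrix $\mu$ has rows $\mu^n\in\mathbb R^T$ and is constant in time between change-points $\tau_1<\dots<\tau_J$. Since row averages $\bar\mu^n$ can be moved into $b^n$, we may assume that $T\sum_n(\bar\mu^n)^2\to0$.

A piecewise constant level $\nu_t^n$ observed in AR($p$) noise satisfies (1) with $b^n+\mu_t^n=\nu_t^n-\sum_k\varphi_k\nu^n_{t-k}$. Each level shift then produces at most $p+1$ change-points of $\mu$. For a random walk it produces a segment of length one.

Let $R_t^n=X_t^n-\sum_k\varphi_kX_{t-k}^n$. Generate independent standard normal $\eta^n$ and put

$$Y_t^n=R_t^n-\bar R^n+\eta^n/\sqrt T .$$

Then $Y^n\sim N(\mu^n-\bar\mu^n,\mathrm{Id})$. Up to a total variation error $o(1)$, we may therefore take the $Y^n$ to be independent $N(\mu^n,\mathrm{Id})$.

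Intervals are sets of consecutive integers in $(0,T]$. For an interval $I$, let $e_I=\mathbf 1_I/\sqrt{|I|}$ and $Z_I^n=\langle Y^n,e_I\rangle$. The segments of $\mu$ are $I_i=(\tau_i,\tau_{i+1}]$ for $0\le i\le J$, with $\tau_0=0$ and $\tau_{J+1}=T$. The standardized segment means are

$$\theta_i^n=\langle\mu^n,e_{I_i}\rangle,\qquad \theta^n=(\theta^n_0,\dots,\theta^n_J).$$

A segment is *active* if $\theta_i^n\ne0$ for some $n$. We write $\mathcal S$ for the set of active segments.

**Location cost.** Let $d(I,I')$ be the length of the shortest interval containing $I$ and $I'$. For a collection $B$ of intervals, let $d(I,B)=\min_{I'\in B}d(I,I')$, with $d(I,\emptyset)=T$. For a list $S=(U_1,\dots,U_k)$ of intervals, define

$$c(S\mid B)=\sum_{a=1}^k\log\frac{d(U_a,\,B\cup\{U_1,\dots,U_{a-1}\})}{|U_a|},\qquad c(S)=c(S\mid\emptyset).\tag{2}$$

Each term lies in $[0,\log T]$. Sets of disjoint intervals are listed from left to right.

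**Score.** Fix an integer $K>J$ and put

$$Q=N^{4K+4},\qquad D=\lfloor\log T/(\log N)^{K+4}\rfloor.$$

Let $\mathcal G$ be the set of intervals $(s,u]$ such that, for some integer $l\ge0$, both $s$ and $u$ are multiples of $2^l$ and $u-s\le2^lQ$. This is an approximating set in the sense of [22].

For a probability measure $F$ on $\mathbb R^k$, let $p_F$ be the density of $F*N(0,\mathrm{Id})$. Its ratio to the standard normal density is

$$L_F(z)=\int e^{\langle\theta,z\rangle-|\theta|^2/2}\,dF(\theta).$$

A *cube* is an integer translate of $[0,1)^k$. For $k\le K$, Lemma 2 constructs a set $\mathcal F_k$ of $T^{o(1)}$ measures that approximates all measures carried by $D$ cubes within $[-N^K,N^K]^k$. For a set $S$ of $k$ disjoint intervals, write $Z_S^n=(Z_I^n)_{I\in S}$ and define

$$\ell(S)=\max_{F\in\mathcal F_k}\sum_{n=1}^N\log L_F(Z_S^n),\qquad\ell(\emptyset)=0,\tag{3}$$

$$\ell^{\rm pen}(S)=\ell(S)-(1+\lambda_1)c(S)-\lambda_2\,\#S,\qquad\lambda_1=\frac1{\log N},\quad\lambda_2=\frac{\log T}{(\log N)^2}.\tag{4}$$

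The joint likelihood (JL) algorithm is as follows.

**function** JL-detect($K$)
  compute $\ell^{\rm pen}(S)$ for every set $S$ of at most $K$ disjoint intervals from $\mathcal G$
  $\widehat S\leftarrow$ a maximizer of $\ell^{\rm pen}$
  $\widehat{\boldsymbol\tau}\leftarrow$ the endpoints $s,u$ of the intervals $(s,u]\in\widehat S$
  **output** $(\widehat S,\widehat{\boldsymbol\tau})$
**end function**

REMARKS. The sparsity likelihood of [1, 2] uses one fixed mixture on one window. The score (3) fits the mixture, and does so jointly over intervals that may be far apart.

For a single interval, (2) is the familiar scale penalty $\log(T/|I|)$ of [21]. For several intervals it can be much smaller than the sum of such penalties, which is the form used in [23], because each interval is located relative to the others.

## 3 Detection and location under an AR($p$) process

For a matrix $v$ with rows $v^n\in\mathbb R^T$, define

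$$P_v=\frac1N\sum_{n=1}^NN(v^n,\mathrm{Id}),\qquad\mathcal I(v)=N\,\mathrm{KL}\big(P_v\,\|\,N(0,\mathrm{Id})\big).\tag{5}$$

For $A\subset\mathcal S$, let $\mu_A$ equal $\mu$ on the segments in $A$ and zero elsewhere, and write $\mathcal I(A)=\mathcal I(\mu_A)$. This is an integral in $\#A$ dimensions that depends only on the $\theta^n$. Put

$$\Psi(A)=\mathcal I(A)-c(A),\qquad\mathcal A_\epsilon=\{A\subset\mathcal S:\Psi(A)\ge\max\Psi-\epsilon\log T\}.\tag{6}$$

Let $A^*$ be a maximizer of $\Psi$, and let $d_j(A)=d(\{\tau_j\},A)$.

We let $N\to\infty$ with $K$ fixed, while $T$ and $\mu$ vary with $N$. Our assumptions are

$$J<K,\qquad(\log N)^{K+4}\le\log T\le N,\tag{7}$$

$$\max_{i,n}|\theta_i^n|\le N^K,\qquad\theta^1,\dots,\theta^N\text{ lie in at most }D\text{ cubes}.\tag{8}$$

In the regime $\log T\sim N^\zeta$, $0<\zeta<1$, of [1, 2], condition (8) holds whenever $\max|\theta_i^n|\le N^{o(1)}$. The values may otherwise be arbitrary, and $D/2$ further rows may be as large as $N^K$. The covering condition prevents one strong segment from giving every series its own label. Such labels would tell the oracle of Theorem 2 which series change elsewhere.

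Two intervals *match* if $\langle e_I,e_{I'}\rangle\ge Q^{-1/2}$. They then intersect, and their lengths agree within the factor $Q=T^{o(1)}$. Let $A(S)$ be the set of active segments matched by some member of $S$, and let $\widehat A=A(\widehat S)$. The distance to an empty set is taken to be $T$.

**Theorem 1.** *Assume (1), (7) and (8), and fix $\epsilon>0$. With probability tending to 1, the JL algorithm has the following properties.*

i. *$\widehat A\in\mathcal A_\epsilon$. Hence $\operatorname{dist}(\tau_j,\widehat{\boldsymbol\tau})\le(Q+1)\max_{A\in\mathcal A_\epsilon}d_j(A)$ for every $j$.*

ii. *$\#\widehat S\le\#\widehat A$, and $d(I,\widehat A)\le T^\epsilon|I|$ for every $I\in\widehat S$. In particular $\widehat S=\emptyset$ when $\mu=0$.*

iii. *Let $W$ be a nonrandom interval, and let $\Pi$ replace the entries of each row on $W$ by their average. If $\mathcal I(\mu_A)-\mathcal I(\Pi\mu_A)\ge\epsilon\log T$ for all $A\in\mathcal A_\epsilon$, then $\{\hat\tau,\hat\tau+1\}\subset W$ for some $\hat\tau\in\widehat{\boldsymbol\tau}$.*

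Part iii with $W=\{\tau_j,\tau_j+1\}$ gives exact dating.

For the converse we draw a matrix $\mu'$ from a small neighbourhood of $\mu$. Permute the rows of $\mu$ uniformly at random. Independently for each $i<J$, lengthen segment $I_i$ by an integer drawn uniformly from $[0,|I_i|/Q]$, and shorten $I_J$ to compensate. The values on the segments stay the same. Short segments, such as those created by the AR filter, are moved intact.

Let $\tau_j'$ be the new change-points, and let $\bar P$ be the joint law of $\mu'$ and the data. Procedures in Theorem 2 may depend on $\mu$ and on the $b^n$.

**Theorem 2.** *Assume (1), (7) and (8), with $J\ge1$ and $\min(\tau_1,T-\tau_J)\ge T/N$. Fix $\epsilon>0$.*

i. *Let $w$ be an integer with $1\le w\le T^{-\epsilon}\min_{A\in\mathcal A_\epsilon}d_j(A)$. Every estimator $\widetilde{\boldsymbol\tau}$ with at most $2K$ points satisfies*
$$\bar P\big(\operatorname{dist}(\tau_j',\widetilde{\boldsymbol\tau})\le w\big)\to0.$$

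ii. *If $\mathcal A_\epsilon=\{\emptyset\}$, then for every test of no change against $\bar P$, the Type I and Type II error probabilities have sum $1+o(1)$.*

The two theorems meet as follows.

**Corollary 1.** *Assume the conditions of Theorem 2.*

i. *If $\mathcal I(A)>c(A)+\epsilon\log T$ for some $A$, then the test that rejects when $\widehat S\ne\emptyset$ has both error probabilities tending to 0. If $\mathcal I(A)<c(A)-\epsilon\log T$ for every nonempty $A$, then no test is asymptotically better than guessing.*

ii. *Suppose that all members of $\mathcal A_\epsilon$ have the same cost up to $o(\log T)$. Then the JL algorithm estimates each change-point with error at most*
$$d_j(A^*)\,T^{o(1)},$$
*with probability tending to 1 uniformly over the neighbourhood. For fixed $\delta>0$, no estimator achieves the accuracy $d_j(A^*)T^{-\delta}$, provided this is at least 1.*

The hypothesis in part ii only excludes a near tie between sets of different cost.

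## 4 Examples

In this section $\log T\sim N^\zeta$ with $0<\zeta<1$, and there are $m$ active segments, where $2m<K$.

### 4.1 Changes that share series

For $\frac{1-\zeta}2<\beta<1-\zeta$, the boundary in [1, 2, 8] is

$$\rho_Z(\beta,\zeta)=\begin{cases}\beta-\frac{1-\zeta}2,&\beta\le\frac{3(1-\zeta)}4,\\(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta})^2,&\beta>\frac{3(1-\zeta)}4.\end{cases}$$

Let the active segments have a common length $h=N^{o(1)}$, and let them be at least $T/N$ from each other and from the ends. This covers level shifts in random walks, where $h=1$, and short bumps in independent noise.

Let the standardized mean on the $i$th active segment be $\sqrt{2r\log N}$ for $n\in\Gamma_i$ and zero otherwise. Suppose that each $\Gamma_i$, and each nonempty intersection of these sets, has $N^{1-\beta+o(1)}$ elements. Let $q_i$, assumed not to depend on $N$, be the largest number of the sets that contain a common member of $\Gamma_i$.

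**Corollary 2.** *Suppose that $q_ir\ne\rho_Z(\beta,\zeta)$ for all $i$. With probability tending to 1, $\widehat S$ consists exactly of the active segments with*

$$r>\rho_Z(\beta,\zeta)/q_i .$$

*For any fixed $\delta\in(0,1)$, the endpoints of the other active segments cannot be estimated to within $T^{1-\delta}$, in the sense of Theorem 2.*

For three changes with the identical, half overlapping and disjoint supports used in [1], the boundaries are $\rho_Z/3$, $\rho_Z/2$ and $\rho_Z$. In the first case, for $\rho_Z/3<r<\rho_Z/2$, all three changes are dated exactly, although no two of them would be detectable without the third.

### 4.2 Changes that are close in time

Suppose that only $V=o(\log T/\log N)$ rows of $\mu$ are nonzero. Then

$$\mathcal I(A)=\frac12\sum_{I_i\in A}\sum_{n=1}^N(\theta_i^n)^2+o(\log T),\tag{9}$$

so overlap has no first-order effect. For example, let $V$ rows equal $-\Delta/2$ and $\Delta/2$ on two adjacent segments of length $h=T^{o(1)}$. The pair costs $(1+o(1))\log T$, and the criterion gives $h=4\log T/(V\Delta^2)$, as in [2]. Proximity helps even when the segments are far from adjacent.

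**Corollary 3.** *Let $V$ be as above. Let the active segments lie in $(T/4,3T/4]$, with lengths $T^{o(1)}$ and consecutive gaps $T^{\gamma+o(1)}$, where $0\le\gamma\le1$. Suppose that $\sum_n(\theta_i^n)^2=2x\log T$ for each of them. If*

$$x>\gamma+(1-\gamma)/m,$$

*then $\widehat A=\mathcal S$ with probability tending to 1. If the reverse strict inequality holds, detection is impossible in the sense of Theorem 2.*

## 5 Discussion

The results have four main limitations.

First, the number of change-points is bounded. Theorem 1 therefore does not contain the worst-case results of [1, 2, 10], which allow any number.

Second, the criterion has an error $o(\log T)$. It does not resolve the much smaller detection thresholds of segments of length $T^{1-o(1)}$, and it does not cover $T$ polynomial in $N$.

Third, (8) excludes segments whose standardized mean exceeds $N^K$. Such segments are easily seen in a single series, but their effect on weaker changes is not treated.

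Fourth, the algorithm evaluates up to $T^{K+o(1)}$ likelihoods. We do not know whether the gain in Corollary 2 can be obtained in time nearly linear in $T$.

As in [1], the series are Gaussian and independent, with known temporal dependence.

## 6 Appendix

Throughout, $N$ is large, and $C$ and $O(\cdot)$ depend only on $K$ unless indicated. We write "whp" for "with probability tending to 1", and $E_0$ for expectation under white noise. Put

$$\kappa=\log T/(\log N)^3.$$

By (7), $\log N=o(\kappa)$ and $D(\log N)^{K+1}\le\kappa=o(\lambda_2)$.

Let $G_A$ be the empirical distribution of the vectors $(\theta_i^n)_{I_i\in A}$. It is carried by at most $D$ cubes. Let $M_v$ be the density of $P_v$ relative to $N(0,\mathrm{Id})$, and define

$$\ell^*(A)=\sum_n\log M_{\mu_A}(Y^n)=\sum_n\log L_{G_A}(Z_A^n),\qquad\widehat\Psi(A)=\ell^*(A)-c(A).$$

### 6.1 Lemmas

**Lemma 1.** *Let $B$ and $S$ be lists of $O(1)$ intervals, not necessarily disjoint.*

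(a) *Reordering $S$ changes $c(S\mid B)$ by $O(1)$. Hence $c(B)+c(S\mid B)=c(S)+c(B\mid S)+O(1)$.*

(b) *$\sum_Se^{-c(S\mid B)}\le N^C$, where the sum is over lists of at most $K$ members of $\mathcal G$.*

PROOF. (a) It suffices to swap two neighbours $I,I'$ in the list. Let $B'$ consist of $B$ and all earlier members. Put $a=d(I,B')$, $b=d(I',B')$ and $s=d(I,I')$. The swap replaces $\log[a\min(b,s)]$ by $\log[b\min(a,s)]$ and changes nothing else.

If $a\le s$, then $a\min(b,s)\le ab=b\min(a,s)$. If $a>s$, the triangle inequality $a\le b+s$ gives $a\min(b,s)\le2bs=2b\min(a,s)$. By symmetry the change is at most $\log2$. The identity follows by ordering the combined list in two ways.

(b) There are $O(\log T)$ levels $l$, and at each level at most $Q$ intervals share a left endpoint $s$. If $I'$ has left endpoint $s'$, then $|I|/d(I,I')\le\min(1,2^lQ/|s-s'|)$. The sum of this bound over the multiples $s$ of $2^l$ is $O(Q\log T)$. The corresponding sum for $|I|/T$ is at most $Q$. Hence

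$$\sum_{I\in\mathcal G}\frac{|I|}{d(I,B)}\le CQ^2(\log T)^2\le N^C.$$

Apply this bound to the members of $S$ in turn, starting from the last. ∎

**Lemma 2.** *For $k\le K$ there is a set $\mathcal F_k$ of probability measures on $[-N^K,N^K]^k$, with $\log\#\mathcal F_k\le C\kappa$, that has the following property. For every probability measure $G$ on this box that is carried by at most $D$ cubes, some $F\in\mathcal F_k$ satisfies $\|p_F-p_G\|_1\le N^{-3}$.*

PROOF. Let $n_0=\lceil\log N\rceil$. Record the cubes carrying $G$. For each such cube, with corner $z$, also record the moments

$$g_\alpha=\int_{\rm cube}(\theta-z)^\alpha\,dG(\theta)\in[0,1],\qquad|\alpha|\le n_0,$$

rounded down to multiples of $N^{-5}$. The logarithm of the number of possible records is at most $CD(\log N)^{K+1}$. Let $\mathcal F_k$ contain one measure for each record that occurs.

Suppose that $F$ and $G$ have the same record, and let $f_\alpha$ be the moments of $F$. Let $u$ be the contribution of one cube to $p_F-p_G$, and let $\phi$ be the standard normal density. By Cauchy–Schwarz and the identity $\int\phi(x-a)\phi(x-b)/\phi(x)\,dx=e^{\langle a,b\rangle}$,

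$$\|u\|_1^2\le\int\frac{u(x)^2}{\phi(x-z)}dx=\sum_\alpha\frac{(f_\alpha-g_\alpha)^2}{\alpha!}\le N^{-10}e^k+\sum_{i>n_0}\frac{k^i}{i!}\le N^{-8}.$$

Now sum over the at most $D\le N$ cubes. ∎

**Lemma 3.** *Let $v$ have rank at most $K$, let $\Pi$ be an orthogonal projection of $\mathbb R^T$, and let $y^n\sim N(v^n,\mathrm{Id})$ be independent. Put $\mathcal J=\mathcal I(v)-\mathcal I(\Pi v)$. Then $\mathcal J=N\,\mathrm{KL}(P_v\|P_{\Pi v})$, and*

$$\sum_n\log\frac{M_v(y^n)}{M_{\Pi v}(y^n)}=\mathcal J+o_P(\mathcal J+\log T).$$

PROOF. Let $f_n$ be the $n$th summand. The function $M_{\Pi v}(y)$ depends only on $\Pi y$, which has the same law under $P_v$ and $P_{\Pi v}$. Hence $\sum_nEf_n=N\,\mathrm{KL}(P_v\|P_{\Pi v})=\mathcal J$. Also $\sum_nEe^{-f_n}=N$. With $\psi(x)=e^{-x}-1+x\ge0$, this gives

$$\sum_nE\psi(f_n)=\mathcal J.$$

We may work in the span of the rows of $v$ and $\Pi v$. It is invariant under $\Pi$ and has dimension at most $2K$. There write $y^n=v^n+z$, $\Pi^\perp=\mathrm{Id}-\Pi$ and $u=|\Pi^\perp v^n|$. Then

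$$\tfrac12|\Pi^\perp y^n|^2-\tfrac12|z|^2-\log N\le f_n\le\tfrac12|\Pi^\perp y^n|^2.$$

The upper bound compares the two mixtures term by term. The lower bound keeps only the $n$th term of $M_v$ and uses $M_{\Pi v}(y)\le e^{|\Pi y|^2/2}$.

**Case 1**: $u^2\ge8\log N$. The variable $f_n$ differs from $u^2/2+\langle\Pi^\perp v^n,z\rangle$ by at most $|z|^2/2+\log N$. Thus $\operatorname{Var}f_n\le Cu^2\log N$, while $E\psi(f_n)\ge Ef_n-1\ge u^2/4$.

**Case 2**: $u^2<8\log N$. Now $f_n\le8\log N+|z|^2$. For all real $x$ we have $x^2\le(2+x_+)\psi(x)$. Splitting at $|z|^2=8\log N$ gives

$$Ef_n^2\le(2+16\log N)E\psi(f_n)+4E\big[|z|^4\mathbf 1\{|z|^2>8\log N\}\big],$$

and the last term is $O(1/N)$.

Together the cases give $\sum_n\operatorname{Var}f_n\le C(1+\mathcal J\log N)$. Since $\log N=o(\log T)$, Chebyshev's inequality completes the proof. ∎

**Lemma 4.** *For $A,B\subset\mathcal S$,*

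$$\Psi(A\cup B)+\Psi(A\cap B)\ge\Psi(A)+\Psi(B)-O(1).\tag{10}$$

*Moreover, whp every $A\notin\mathcal A_\epsilon$ satisfies $\widehat\Psi(A)\le\max\widehat\Psi-\frac\epsilon4\log T$.*

PROOF. Let $Z$ have density $p_{G_{\mathcal S}}$. Then $\mathcal I(A)/N$ is an additive function of $A$ minus the differential entropy of the subvector $Z_A$. Entropy is submodular, so $\mathcal I$ is supermodular. By Lemma 1(a),

$$c(A\cup B)-c(B)=c(A\setminus B\mid B)+O(1)\le c(A\setminus B\mid A\cap B)+O(1)=c(A)-c(A\cap B)+O(1).$$

This proves (10).

Let $A\notin\mathcal A_\epsilon$. By (10), one of the sets $B\in\{A\cup A^*,A\cap A^*\}$ has $\Psi(B)-\Psi(A)\ge\frac\epsilon3\log T$. The sets $A$ and $B$ are nested. Apply Lemma 3 with $v=\mu_{A\cup B}$, and with $\Pi$ the restriction to the segments in $A\cap B$. Since

$$|\mathcal I(B)-\mathcal I(A)|\le\Psi(B)-\Psi(A)+K\log T,$$

it gives $\widehat\Psi(B)-\widehat\Psi(A)=(1+o_P(1))(\Psi(B)-\Psi(A))$. There are at most $2^K$ sets $A$. ∎

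The next lemma is a variant of a bound in [17], and its proof follows their permanent method.

**Lemma 5.** *Let $P^{\rm perm}$ be the law of $\mu_A$ plus white noise after a uniform permutation of the rows. For every event $\mathcal E$,*

$$P^{\rm perm}(\mathcal E)^2\le e^{C\kappa}P_{\mu_A}^{\otimes N}(\mathcal E).$$

PROOF. By Cauchy–Schwarz it suffices to bound the second moment of $dP^{\rm perm}/dP_{\mu_A}^{\otimes N}$ under $P_{\mu_A}^{\otimes N}$. By sufficiency we may work with the vectors $Z_A^n$.

Let $p_n$ be the normal density centred at $(\theta_i^n)_{I_i\in A}$, and put $H_{ab}=\int p_ap_b/\sum_np_n$. The matrix $H$ is positive semidefinite and doubly stochastic, so its eigenvalues $\sigma_a$ lie in $[0,1]$. Expanding the square shows that the second moment equals $N^N\operatorname{per}(H)/N!$.

Let $\xi$ be a circular complex normal vector with covariance $H$. By Wick's formula and the AM–GM inequality,

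$$\operatorname{per}(H)=E\prod_a|\xi_a|^2\le N^{-N}E|\xi|^{2N}.$$

With $s=N/(N+1)$, the second moment is therefore at most

$$s^{-N}Ee^{s|\xi|^2}=s^{-N}\prod_a(1-s\sigma_a)^{-1}\le e\,(N+1)^{\operatorname{tr}H},$$

where the last step uses convexity of $\sigma\mapsto-\log(1-s\sigma)$. Finally,

$$\operatorname{tr}H\le\int\max_np_n\le D\big(1+1/\sqrt{2\pi}\big)^K,$$

and $D\log N\le\kappa$. ∎

### 6.2 Proof of Theorem 1

We begin with two perturbation bounds. If $F$ is carried by $[-N^K,N^K]^k$, each partial derivative of $\log L_F$ is at most $N^K$ in absolute value.

First, given an interval $I$, take the least $l\ge0$ with $|I|\le2^lQ$ and round the endpoints inward to multiples of $2^l$. The result $I^\circ$ lies in $\mathcal G$ and has $|I^\circ|\ge(1-4/Q)|I|$, so $|e_{I^\circ}-e_I|^2\le8/Q$. For $B\subset\mathcal S$, let $B^\circ=\{I^\circ:I\in B\}$. Then $c(B^\circ)=c(B)+O(1)$, and for each such $F$,

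$$E\sum_n\big|\log L_F(Z^n_{B^\circ})-\log L_F(Z^n_B)\big|\le CN^{2K+1}Q^{-1/2}=C/N.\tag{11}$$

Second, let $S$ have at most $K$ intervals, put $A=A(S)$, and let $\widetilde Y=Y-\mu+\mu_A$. Replacing $Y$ by $\widetilde Y$ leaves $\ell^*(A)$ unchanged. It alters each $Z_I^n$ with $I\in S$ by at most $KN^KQ^{-1/2}$, because the removed segments are unmatched. Hence

$$\sum_n\big|\log L_F(Z_S^n)-\log L_F(\widetilde Z_S^n)\big|\le K^2/N.\tag{12}$$

**Step 1: scores of true segments.** Fix $B\subset\mathcal S$ and take $F$ from Lemma 2 with $\|p_F-p_{G_B}\|_1\le N^{-3}$. The laws of the $Z_B^n$ have average density $p_{G_B}$. So the probability that $L_F(Z_B^n)<(1-1/N)L_{G_B}(Z_B^n)$ for some $n$ is at most $N^2\|p_F-p_{G_B}\|_1\le1/N$. With (11), whp for all $B$,

$$\ell^{\rm pen}(B^\circ)\ge\widehat\Psi(B)-\lambda_1c(B)-\lambda_2\#B-C.\tag{13}$$

**Step 2: scores of all candidates.** Fix a candidate $S$ and a measure $F$, and let $A=A(S)$. The laws of the $\widetilde Y^n$ average to $P_{\mu_A}$. By independence and the AM–GM inequality,

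$$E\prod_n\frac{L_F(\widetilde Z_S^n)}{M_{\mu_A}(\widetilde Y^n)}\le\Big(\frac1N\sum_nE\frac{L_F(\widetilde Z_S^n)}{M_{\mu_A}(\widetilde Y^n)}\Big)^N=\big(E_0L_F(Z_S^1)\big)^N=1.\tag{14}$$

The last equality holds because the intervals of $S$ are disjoint.

By Markov's inequality, the product exceeds $e^{c(S\mid A)+u}$ with probability at most $e^{-c(S\mid A)-u}$. Sum over $A$, $S$ and $F$ using Lemmas 1(b) and 2, and take $u$ to be a large multiple of $\kappa$. With (12), whp for all $S$,

$$\ell(S)\le\ell^*(A)+c(S\mid A)+C\kappa.$$

Every $I\in A$ is matched, so $d(I,S)\le(Q+1)|I|$ and $c(A\mid S)=O(\log N)$. Lemma 1(a) gives $c(S)=c(A)+c(S\mid A)+O(\log N)$. Thus whp for all $S$,

$$\ell^{\rm pen}(S)\le\widehat\Psi(A)-\lambda_1c(A)-\lambda_1c(S\mid A)-\lambda_2\#S+C\kappa.\tag{15}$$

PROOF OF THEOREM 1 i. Compare (15) for $S=\widehat S$ with (13) for a maximizer $B$ of $\widehat\Psi$. This gives $\widehat\Psi(\widehat A)\ge\max\widehat\Psi-o(\log T)$, so $\widehat A\in\mathcal A_\epsilon$ by Lemma 4.

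If $I\in\widehat A$ attains $d_j(\widehat A)$, then some interval of $\widehat S$ meets $I$ and has length at most $Q|I|\le Qd_j(\widehat A)$. This proves the distance bound, which is trivial when $\widehat A=\emptyset$.

PROOF OF THEOREM 1 ii. Compare (15) for $S=\widehat S$ with (13) for $B=\widehat A$:

$$\lambda_1c(\widehat S\mid\widehat A)+\lambda_2\#\widehat S\le\lambda_2\#\widehat A+C\kappa.$$

Since $\kappa=o(\lambda_2)$, we get $\#\widehat S\le\#\widehat A$ and $c(\widehat S\mid\widehat A)\le C\log T/\log N$. By Lemma 1(a), any $I\in\widehat S$ can be listed first, so $\log(d(I,\widehat A)/|I|)=o(\log T)$.

PROOF OF THEOREM 1 iii. Suppose that every interval of $S$ either contains $W$ or is disjoint from it. Then $\Pi e_I=e_I$ for $I\in S$, so $\widetilde Z_S^n$ is a function of $\Pi\widetilde Y^n$. Therefore (14) also holds with $M_{\Pi\mu_A}$ in place of $M_{\mu_A}$.

Repeat Step 2 with this denominator. By Lemma 3, whp the right side of (15) is lowered by at least $\frac\epsilon2\log T$ for all such $S$ with $A(S)\in\mathcal A_\epsilon$. By (13), such an $S$ has a smaller penalized score than $A(S)^\circ$. In view of part i, some interval of $\widehat S$ must split $W$. ∎

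### 6.3 Proof of Theorem 2

As the $b^n$ are known, the data are equivalent to $Y=\mu'+\varepsilon$. Each segment length changes by a relative amount at most $N/Q$. We may therefore rescale the values on the segments so that the standardized means are exactly the permuted $\theta^n$. This moves $\mu'$ by $O(N^{K+2}/Q)=o(1)$ in Euclidean norm, and so changes the law of the data by $o(1)$ in total variation. The information $\mathcal I(A)$ and the joint law of the $\ell^*(A)$ are then the same as for $\mu$, while $c(A)$ and $\log d_j(A)$ change by $O(1)$.

Let $\pi$ be the prior law of the vector $\mathbf t$ of change-points, whose true value is $\boldsymbol\tau'$. Let $\Lambda_{\mathbf t}$ be the likelihood ratio against white noise given $\mathbf t$, averaged over permutations. Put $\Lambda=\sum_{\mathbf t}\pi(\mathbf t)\Lambda_{\mathbf t}$. The posterior mass of $\mathbf t$ is $\pi(\mathbf t)\Lambda_{\mathbf t}/\Lambda$. Below, $\ell^*$ and $\widehat\Psi$ are computed on the true segments.

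**Step 1: the denominator.** Fix $B\subset\mathcal S$. Let $S(\mathbf t)$ be the set $B^\circ$ formed from the corresponding segments of $\mathbf t$, and let $S'=S(\boldsymbol\tau')$. For each possible value $S$, define

$$\Lambda^S=\sum_{\mathbf t:S(\mathbf t)=S}\pi(\mathbf t)\Lambda_{\mathbf t},\qquad g^S=e^{-c(S)}\prod_nL_{G_B}(Z_S^n).$$

The pair $(S',Y)$ has density $\Lambda^S$ with respect to counting measure and white noise. By Lemma 1(b),

$$\bar P\big(\Lambda^{S'}\le e^{-\kappa}g^{S'}\big)\le e^{-\kappa}\sum_SE_0\,g^S\le e^{-\kappa}N^C\to0.$$

By (11), $\log g^{S'}=\widehat\Psi(B)+O_P(1)$. Since $\Lambda\ge\Lambda^{S'}$ and there are at most $2^K$ sets $B$, whp

$$\log\Lambda\ge\max\widehat\Psi-2\kappa.\tag{16}$$

**Step 2: the numerator.** Condition on $\boldsymbol\tau'$, and let $w$ be any integer in $[1,T]$. Let $A(\mathbf t)$ be the set of true active segments matched by some segment of $\mathbf t$. Define

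$$\mathcal B_A=\{\mathbf t:A(\mathbf t)=A,\ |t_j-\tau_j'|\le2w\}.$$

Let $\widetilde Y=\mu_A'+\varepsilon$. The function $\log\Lambda_{\mathbf t}$ depends on the standardized sums over the segments of $\mathbf t$, with partial derivatives bounded by $N^K$. As in (12),

$$\Lambda_{\mathbf t}(Y)\le e^{K^2/N}\Lambda_{\mathbf t}(\widetilde Y)\quad\text{when }A(\mathbf t)=A.\tag{17}$$

The law $P_{\mu_A'}^{\otimes N}$ has likelihood ratio $e^{\ell^*(A)}$ against white noise. If $\widetilde Y$ had this law, the variable

$$e^{-\ell^*(A)}\sum_{\mathbf t\in\mathcal B_A}\pi(\mathbf t)\Lambda_{\mathbf t}(\widetilde Y)$$

would have mean $\pi(\mathcal B_A)$. It would then exceed $e^u\pi(\mathcal B_A)$ with probability at most $e^{-u}$. The actual law of $\widetilde Y$ is $P^{\rm perm}$. Apply Lemma 5 with $u$ a large multiple of $\kappa$. With (17), whp for all $A$,

$$\sum_{\mathbf t\in\mathcal B_A}\pi(\mathbf t)\Lambda_{\mathbf t}(Y)\le\pi(\mathcal B_A)\,e^{\ell^*(A)+C\kappa}.\tag{18}$$

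**Step 3: the prior mass.** Regard $\mathbf t$ as the list of singletons $\{t_1\},\dots,\{t_J\}$, all of which lie in $\mathcal G$. Then

$$c(\mathbf t)=\log T+\sum_{0<i<J}\log|I_i|+O(1).$$

Since $|I_0|\ge T/N$,

$$\pi(\mathbf t)\le\prod_{i<J}\frac Q{|I_i|}\le N^Ce^{-c(\mathbf t)}.$$

Let $U$ be an interval of length $w$ containing $\tau_j'$, and let $B$ be the list $A$ followed by $U$. Take $\mathbf t\in\mathcal B_A$. Every segment of $\mathbf t$ contains or adjoins one of its change-points, so $d(I,\mathbf t)\le(Q+2)|I|$ for $I\in A$. Also $d(U,\mathbf t)\le3w$. Thus $c(B\mid\mathbf t)=O(\log N)$, and Lemma 1(a) gives

$$c(\mathbf t)\ge c(B)+c(\mathbf t\mid B)-C\log N.$$

Sum over $\mathbf t$ by Lemma 1(b). As $U$ contains $\tau_j'$, we obtain

$$\pi(\mathcal B_A)\le N^Ce^{-c(B)}\le N^Ce^{-c(A)}\min\{1,w/d_j(A)\}.$$

Together with (16) and (18), this shows that whp the posterior mass of each $\mathcal B_A$ is at most

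$$\exp\{\widehat\Psi(A)-\max\widehat\Psi+C\kappa\}\,\min\{1,w/d_j(A)\}.\tag{19}$$

PROOF OF THEOREM 2 i. For $A\notin\mathcal A_\epsilon$, Lemma 4 bounds (19) by $T^{-\epsilon/4+o(1)}$ whp. For $A\in\mathcal A_\epsilon$, the choice of $w$ bounds it by $T^{-\epsilon+o(1)}$. So a draw $\mathbf t$ from the posterior satisfies $\bar P(|t_j-\tau_j'|\le2w)\to0$.

For a point estimator $\tilde\tau$, let $a(Y)$ be the posterior probability that $|\tilde\tau-\tau_j'|\le w$. Given $Y$, the variables $t_j$ and $\tau_j'$ are independent with the same law. Hence $Ea(Y)^2\le\bar P(|t_j-\tau_j'|\le2w)\to0$. Apply this to each point of $\widetilde{\boldsymbol\tau}$.

PROOF OF THEOREM 2 ii. Take $w=T$, and let $\Lambda'=\sum_{\mathbf t\in\mathcal B_\emptyset}\pi(\mathbf t)\Lambda_{\mathbf t}$. By (19) and Lemma 4, $\Lambda'/\Lambda\to1$ in probability. When $A=\emptyset$, $\widetilde Y$ is white noise, so (17) gives $E\Lambda'\le e^{K^2/N}$. By Hölder's inequality under $\bar P$,

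$$1-o(1)=E(\Lambda'/\Lambda)^{1/3}\le(E\Lambda^{-1/2})^{2/3}(E\Lambda')^{1/3}.$$

The Hellinger affinity $E_0\Lambda^{1/2}=E\Lambda^{-1/2}$ therefore tends to 1, and the total variation distance tends to 0. ∎

### 6.4 Proofs of the corollaries

PROOF OF COROLLARY 1. The rescaled matrices at the start of Section 6.3 satisfy (8), and their $\Psi$ differs from that of $\mu$ by $O(1)$. They also satisfy the centring condition, since each $\sqrt T\bar\mu^n$ moves by $O(N^{K+1}/Q)$. Theorem 1 holds along any sequence of such matrices, and so uniformly over the neighbourhood. Part i now follows from Theorem 1 i, ii and Theorem 2 ii.

For part ii, let $A\subset B$. Applying Lemma 1(a) to the list formed by $A$, $\{\tau_j\}$ and $B\setminus A$ gives

$$0\le\log d_j(A)-\log d_j(B)\le c(B)-c(A)+O(1).$$

If $A\in\mathcal A_{\epsilon/2}$, then $A\cup A^*\in\mathcal A_\epsilon$ by (10). Both $d_j(A)$ and $d_j(A^*)$ therefore equal $d_j(A\cup A^*)T^{o(1)}$. Apply Theorems 1 i and 2 i with $\epsilon$ replaced by $\min(\epsilon,\delta)/4$. ∎

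PROOF OF COROLLARY 2. There are at most $2^m$ distinct rows, so (8) holds. The centring condition holds because $T\sum_n(\bar\mu^n)^2\le mh\|\mu\|^2/T$. We index the active segments by $1,\dots,m$, and note that $c(A)=(\#A+o(1))\log T$. Fix $i$ and put $r'=q_ir$.

**Case 1**: $r'<\rho_Z$. Let $A\ni i$ and $f=p_{G_A}$. Let $f_0$ be the mixture density obtained by setting the rows in $\Gamma_i$ to zero. Under $f_0$, coordinate $i$ is standard normal and independent of the others. The chain rule gives

$$\mathcal I(A)-\mathcal I(A\setminus\{i\})\le N\,\mathrm{KL}(f\|f_0).$$

For $1<s\le2$ and $x\ge0$ we have $x\log x-x+1\le C_s|x-1|^s$. Moreover $f_0\ge\phi/2$, and $|\theta^n|^2\le2r'\log N$ for $n\in\Gamma_i$. By Minkowski's inequality,

$$N\,\mathrm{KL}(f\|f_0)\le2C_sN\int\Big|\frac{f-f_0}\phi\Big|^s\phi\le N^{1-\beta s+s(s-1)r'+o(1)}.$$

Take $s=\min\{2,\sqrt{(1-\zeta)/\rho_Z}\}$. The exponent equals $\zeta$ at $r'=\rho_Z$, so the bound is $o(\log T)$. Deleting $i$ thus raises $\Psi$ by $(1-o(1))\log T$, and no member of $\mathcal A_{1/2}$ contains $i$.

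**Case 2**: $r'>\rho_Z$. Choose $B\ni i$ with $\#B=q_i$ and $\Gamma=\bigcap_{k\in B}\Gamma_k\ne\emptyset$, and let $A\supset B$. Let $\Pi$ be one of two kinds of projection. It either sets to zero a nonempty set of segments of $B$, or it averages the two entries at an endpoint of a segment of $B$.

Let $u$ be the normalized indicator of the union of the segments in $B$, and put $a=\sqrt{2r'\log N}$. Every row satisfies

$$0\le\langle\Pi\mu_A^n,u\rangle\le\langle\mu_A^n,u\rangle\le a.$$

For $n\in\Gamma$ we have $\langle\mu_A^n,u\rangle=a$ and $\langle\Pi\mu_A^n,u\rangle\le a-a/(2mh)$. Put

$$\omega=\max\{r',\min(4r',1-\zeta)\},\qquad x=1-\beta-(\sqrt\omega-\sqrt{r'})^2.$$

Let $\pi_1$ and $\pi_0$ be the probabilities of $\{\langle y,u\rangle>\sqrt{2\omega\log N}\}$ under $P_{\mu_A}$ and $P_{\Pi\mu_A}$. The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$, and $h=N^{o(1)}$. Therefore

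$$\pi_1-\pi_0\ge N^{x-1+o(1)},\qquad\pi_1\le N^{-\omega}+N^{x-1+o(1)}.$$

Kullback–Leibler divergence dominates squared Hellinger distance, so

$$\mathcal I(\mu_A)-\mathcal I(\Pi\mu_A)\ge\frac{N(\pi_1-\pi_0)^2}{4\pi_1}\ge N^{\min(x,\,2x-1+\omega)+o(1)}.$$

We check that the exponent exceeds $\zeta$. If $r'<(1-\zeta)/4$, then $\beta<3(1-\zeta)/4$ and $\omega=4r'$. In that case $x=1-\beta-r'>\zeta$ and $2x-1+\omega=1-2\beta+2r'>\zeta$. Otherwise $\omega\ge1-\zeta$ and $\sqrt{r'}>\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta}$. Then $x>\zeta$ and $2x-1+\omega\ge2x-\zeta>\zeta$.

The first kind of projection shows that adding $B$ to any set not containing it raises $\Psi$ by much more than $\log T$. With Case 1, this gives $\mathcal A_{1/2}=\{A^*\}$, where $A^*=\{i:q_ir>\rho_Z\}$.

The second kind of projection and Theorem 1 iii show that whp $\widehat{\boldsymbol\tau}$ contains all $2\#A^*$ endpoints of these segments. By Theorem 1 ii, $\widehat S$ has at most $\#A^*$ disjoint intervals, so $\widehat S=A^*$. Endpoints of the other active segments have $d_j(A^*)\ge T/N$, and Theorem 2 i applies to them. ∎

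PROOF OF (9) AND COROLLARY 3. The difference $\frac12\|\mu_A\|^2-\mathcal I(A)$ is $N$ times the mutual information between $\theta\sim G_A$ and its noisy observation. It lies between 0 and $N$ times the entropy of $G_A$, which is at most $V\log(eN)=o(\log T)$. This proves (9).

In Corollary 3, $\|\mu\|^2=2mx\log T$, which gives the centring condition and the size bound in (8). Only $o(D)$ rows have $|\theta^n|>(\log N)^{K+3}$, and the other rows lie in $N^{o(1)}$ cubes. So (8) holds. For nonempty $A$, (2) and (9) give

$$\Psi(A)/\log T=(x-\gamma)\,\#A-(1-\gamma)+o(1).$$

For small $\epsilon$, it follows that $\mathcal A_\epsilon=\{\mathcal S\}$ above the stated threshold and $\mathcal A_\epsilon=\{\emptyset\}$ below it. Apply Theorems 1 i and 2 ii. ∎
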